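\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RCSP}{\mathrm{RCSP}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\K}{\mathcal K}
\newcommand{\Sys}{\mathcal S}

\title{The reconfiguration CSP of a single partial operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconfiguration constraint satisfaction problem (RCSP) asks whether two solutions of a
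CSP instance are joined by a sequence of solutions that changes one variable at a time.
Kimura proposed to study it through partial operations. He found a ternary partial operation
that guarantees tractability, and showed that another tractable class, the safely
componentwise bijunctive relations, cannot be described by finitely many Boolean partial
operations. We prove that one operation is enough if the domain may be enlarged. For every
finite constraint language containing equality, there is a ternary partial operation on a
larger finite domain whose invariant relations, of all arities together, have an RCSP that is
polynomial-time equivalent to the given one. Their restrictions to the original domain are
exactly the relations defined by conjunctions over the language. The same holds for the safely
componentwise bijunctive class. We then prove that, unless
$\mathrm P=\mathrm{PSPACE}$, the ternary partial operations that guarantee tractability do
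not form a recursively enumerable set. Without any assumption, it is undecidable whether
such an operation guarantees solution graphs of polynomial diameter. The operations we
construct are not idempotent.
\end{abstract}

\section{Introduction}

The complexity of the constraint satisfaction problem (CSP) is governed by the operations
that preserve the constraints. By the theorem of \citet{Bul17} and \citet{Zhu20}, a finite
constraint language has a polynomial-time CSP if it is preserved by an operation satisfying
one particular identity \citep{Sig10,KMM14}, and an NP-complete CSP otherwise. This answer
has two features. Each tractable case is accounted for by a single operation of bounded
arity, and the operations that do so can be recognized.

In the reconfiguration CSP (RCSP), one is given two solutions of an instance and must decide
whether single-variable changes lead from the first to the second through solutions. On the
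Boolean domain, the problem with constants is either in P or PSPACE-complete
\citep{GKMP09,Sch14}. On larger domains, many of the known algorithms concern graph
recoloring and rest on topological arguments \citep{CvJ11,Wro20,LMS25,MSS24}.

\citet{Kim25} introduced an algebraic approach to the RCSP. He proved that the complexity
of a language containing equality depends only on the \emph{partial} operations that
preserve it. He showed that two of the three Boolean tractable classes are each described by
a ternary partial operation, and that this ordered partial Maltsev operation guarantees
tractability on every finite domain. For the third class, the safely componentwise
bijunctive relations, he proved that no finite set of partial operations on $\{0,1\}$
suffices. He also asked whether the description of the CSP by identities has a counterpart
for partial operations.

It is thus natural to ask whether the two features above carry over. Is every tractable
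RCSP accounted for by one partial operation? And can one tell which partial operations
guarantee tractability?

\paragraph*{Our contribution}
We answer the first question positively, for languages with equality and with an enlarged
domain. We answer the second negatively. Write $\Inv(f)$ for the set of all relations
preserved by a partial operation $f$.

First, for every finite language $\varGamma$ containing equality, we construct a ternary
partial operation $f$ on a larger finite domain such that $\RCSP(\Inv(f))$ and
$\RCSP(\varGamma)$ are polynomial-time equivalent (Theorem~\ref{thm:finite}). The
restrictions of the relations in $\Inv(f)$ to the original domain are precisely the
relations defined by conjunctions over $\varGamma$. The new values are needed: there is a
tractable finite Boolean language such that every finite set of its partial polymorphisms
also preserves a PSPACE-complete language (Proposition~\ref{prop:necessary}).

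Second, we extend the safely componentwise bijunctive relations to a tractable class on
every finite domain, and capture this infinite class by one ternary partial operation in the
same sense (Theorem~\ref{thm:straight}).

Our main result is Theorem~\ref{thm:main}. From a context-free grammar we compute a ternary
partial operation $f$. If the grammar generates all words, then $\RCSP(\Inv(f))$ is in P
and every finite language in $\Inv(f)$ has linear diameter. Otherwise, $f$ preserves a finite
language with a PSPACE-complete RCSP and superpolynomial diameter. Hence, unless
$\mathrm P=\mathrm{PSPACE}$, the operations that guarantee tractability cannot be
enumerated. In particular, they are not characterized by any effective list of finite
systems of identities. For the CSP, the corresponding property of a partial operation is
decidable (Remark~\ref{rem:csp}).

Our operations are not idempotent, and the idempotent case remains open.

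\paragraph*{Related work}
\citet{LW17} showed that the partial polymorphisms of a finite Boolean language often fail
to be finitely generated. In their work on sparsification, \citet{LW20} extended languages to
larger domains on which they are preserved by a total operation. We use extensions in the
same sense, with a partial operation, and must in addition control the reconfiguration
problem on the new values. Obtaining a finite description from auxiliary symbols is an old
idea in logic \citep{CV58}. The simulation of grammars by Horn rules is taken from the theory
of Datalog \citep{Shm93}. Questions about recognizing tractable CSPs are studied by
\citet{CL17}.

Our hard relations are built on the alternating paths in the non-finiteness proof of
\citet{Kim25}. The reduction that uses them is a case of the structural expressibility of
\citet{GKMP09}. One of the conditions defining our tractable class is modeled on convexity
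in median graphs \citep{Mul78}.

\paragraph*{Organization}
Section~\ref{sec:prelim} gives definitions and the results we quote.
Section~\ref{sec:rules} turns any finite system of coordinatewise rules into one partial
operation. Sections~\ref{sec:finite} and~\ref{sec:straight} apply this to finite languages
and to safely componentwise bijunctive relations. Section~\ref{sec:undec} proves
undecidability, and Section~\ref{sec:conclusion} states open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

Domains are finite sets with at least two elements, and $[n]=\{1,\dots,n\}$. A
\emph{constraint language} is a finite set of nonempty relations on a domain. For a possibly
infinite set $\K$ of relations, a \emph{$\K$-formula} is a conjunction of constraints
$R(x_1,\dots,x_k)$ with $R\in\K$, in which variables may repeat. Its solutions form a
relation.

The \emph{solution graph} $G(R)$ of a relation $R$ has vertex set $R$. Two tuples are
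adjacent if they differ in exactly one coordinate. The \emph{diameter} of a formula is the
largest distance between two connected solutions. A language has \emph{linear} or
\emph{polynomial diameter} if the diameters of its formulas are so bounded in the number of
variables.

\begin{definition}
An instance of $\RCSP(\K)$ consists of a $\K$-formula and two of its solutions. The question
is whether they are connected in the solution graph. Each relation is given by the list of
its tuples.
\end{definition}

All reductions are polynomial-time many-one reductions.

Let $R$ be an $n$-ary relation and $X\subseteq[n]$. We write $\pr_X R$ for the projection of
$R$ to $X$, and $r[X:=a]$ for the tuple obtained from $r$ by setting all coordinates in $X$
to $a$. Coordinates $i,j$ are \emph{twins} if $r_i=r_j$ for all $r\in R$. The set $X$ is a
\emph{factor} of $R$ if, for all $r,s\in R$, the tuple equal to $r$ on $X$ and to $s$
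elsewhere is in $R$. Factors are closed under complement and intersection, and hence under
union.

For distinct values $a,b$, a pair $(r,s)$ of tuples of $R$ is a \emph{step of type $(a,b)$}
if every coordinate $i$ satisfies $r_i=s_i$ or $(r_i,s_i)=(a,b)$. Every edge of $G(R)$ is a
step, but a step may also change several coordinates, or none.

\subsection{Partial polymorphisms and logical expressions}

A partial map is applied to tuples coordinatewise. The result is defined if it is defined in
every coordinate. A partial operation $f$ \emph{preserves} $R$, or is a \emph{partial
polymorphism} of $R$, if every defined result on tuples of $R$ is in $R$. For a set $F$ of
partial operations, $\Inv(F)$ is the set of relations preserved by all members of $F$. It
contains equality and the solution set of every $\Inv(F)$-formula.

For a language $\varGamma$ containing equality, $\langle\varGamma\rangle$ denotes the set of
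relations that are empty or are the solution set of a $\varGamma$-formula.

\subsection{Known results}

A Boolean relation is \emph{bijunctive} if it is defined by a 2-CNF formula, or equivalently
if it is preserved by the majority operation $\maj$ \citep{Sch78}. It is \emph{componentwise
bijunctive} if each component of its solution graph is bijunctive. It is \emph{safely
componentwise bijunctive} if this holds for the relation and for all relations obtained from
it by identifying variables. Let $\mathrm{OR}=\{0,1\}^2\setminus\{(0,0)\}$ and
$\mathrm{NAND}=\{0,1\}^2\setminus\{(1,1)\}$.

We need the following case of the Boolean dichotomy.

\begin{theorem}[\citealp{GKMP09,Sch14}]\label{thm:boolean}
Let $\varGamma$ be a Boolean constraint language containing $\mathrm{OR}$, $\mathrm{NAND}$,
and a relation that is not componentwise bijunctive. If constants are allowed in formulas,
then $\RCSP(\varGamma)$ is PSPACE-complete, and there are formulas with $n$ variables and
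diameter $2^{n^{\Omega(1)}}$.
\end{theorem}

\begin{theorem}[\citealp{BPS61}; see \citealp{HU79}]\label{thm:cfg}
It is undecidable whether a context-free grammar over $\{0,1\}$ generates $\{0,1\}^*$.
\end{theorem}

A missing word can be found by search. Hence the grammars that generate $\{0,1\}^*$ are not
recursively enumerable.

\section{Rule systems and their simulation by one operation}\label{sec:rules}

We describe classes of relations by rules that may store intermediate results in auxiliary
tuples. The main theorem of this section replaces such rules by one operation without making
reconfiguration harder.

\begin{definition}
A \emph{rule system} $\Sys$ on $D$ consists of pairwise disjoint finite sets
$D_0=D,D_1,\dots,D_m$, called \emph{sorts}, and finitely many \emph{rules}. A rule is a
partial map $D_{j_1}\times\dots\times D_{j_k}\rightharpoonup D_j$ with $k\ge1$.

An $n$-ary \emph{model} is a family $R_j\subseteq D_j^n$, $0\le j\le m$, such that each rule,
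applied to tuples of $R_{j_1},\dots,R_{j_k}$, gives a tuple of $R_j$ whenever it is defined.
We write $\K(\Sys)$ for the set of relations that occur as $R_0$ in some model.
\end{definition}

\begin{lemma}\label{lem:closed}
The class $\K(\Sys)$ contains equality and the solution set of every $\K(\Sys)$-formula.
\end{lemma}
\begin{proof}
The equality relations on the sorts form a model. Given a formula, choose a model for each of
its relations. For each $j$, replace every relation by the $j$th member of its model. The
solution sets of the resulting formulas form a model.
\end{proof}

\begin{theorem}\label{thm:compile}
From a rule system $\Sys$ on $D$, one can compute a finite set $E\supseteq D$ and a ternary
partial operation $f$ on $E$ with the following properties.
\begin{enumerate}
\item[(a)] The relations $R\cap D^n$, for $n\ge1$ and $n$-ary $R\in\Inv(f)$, are exactly the
members of $\K(\Sys)$.
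\item[(b)] $\RCSP(\Inv(f))$ reduces to $\RCSP(\K(\Sys))$. If every constraint language in
$\K(\Sys)$ has linear diameter, then so does every constraint language in $\Inv(f)$.
\item[(c)] For every constraint language $\varGamma\subseteq\K(\Sys)$ there is a constraint
language $\varGamma^+\subseteq\Inv(f)$ such that $\RCSP(\varGamma)$ reduces to
$\RCSP(\varGamma^+)$. The reduction preserves the variables and the distance between the two
solutions.
\end{enumerate}
\end{theorem}

\subsection{The operation}

We may assume that all rules are binary. A unary rule becomes a binary rule defined on the
diagonal. Two arguments of a longer rule can be merged by adding their Cartesian product as a
new sort, together with a pairing rule. Neither change affects $\K(\Sys)$.

Let $N$ be five more than the number of rules, and let $A=D_1\cup\dots\cup D_m$. Take a new
value $\bot$ and new \emph{control values}
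\[
C=\{c_1,\dots,c_N,\ \bar c_1,\dots,\bar c_N,\ o,o'\}.
\]
The values $c_1,\dots,c_N$ are called \emph{names}. Put $J=A\cup C\cup\{\bot\}$ and
$E=D\cup J$. Define total binary operations on $E$ by $g_1(x,y)=x$ and
\[
g_2(x,y)=\begin{cases}y&x\in D,\\ o&x\notin D,\end{cases}\qquad
g_3(x,y)=\begin{cases}o&x\in D,\\ y&x\notin D,\end{cases}\qquad
g_4(x,y)=\begin{cases}y&x=o,\\ x&x\ne o.\end{cases}
\]
Let $g_5$ be the semilattice operation $\wedge$ with domain $J\times J$, where $x\wedge x=x$
and $x\wedge y=\bot$ for $x\ne y$. Let $g_6,\dots,g_N$ be the rules, each extended by
$(c,c)\mapsto c$ for all $c\in C$.

Let $\pi$ be the involution of $E$ that exchanges $c_i$ and $\bar c_i$ for every $i$ and fixes
all other values. Define
\begin{align*}
f(c_i,x,y)&=\pi(g_i(x,y)) &&\text{whenever $g_i(x,y)$ is defined},\\
f(x,x,x)&=o &&\text{if $x$ is not a name and $x\ne o$},\\
f(o,o,o)&=o',\\
f(o,o,o')=f(o',o',o)&=c_1,\\
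f(e,c_i,c_i)&=c_{i+1} &&\text{for $e\in\{o,o'\}$ and $i<N$},
\end{align*}
and leave $f$ undefined elsewhere. For a tuple $t$ over $E$, put $P(t)=\{i\mid t_i\in D\}$.

\begin{lemma}\label{lem:generate}
Every nonempty $R\in\Inv(f)$ is preserved by $g_1,\dots,g_N$ and contains $(o,\dots,o)$.
Moreover, $P(t)$ is a factor of $R$ for every $t\in R$.
\end{lemma}
\begin{proof}
We have $g_i(c_i,c_i)\in\{c_i,o\}$ for all $i$. Hence $d(x)=f(x,x,x)$ is a total operation,
and none of its values is a name. Take $r\in R$ and put $e=d(d(r))$. This tuple has entries in
$\{o,o'\}$, and $d$ exchanges these two values. Thus $f(e,e,d(e))$ is the constant tuple
$c_1$. The last line in the definition of $f$ then gives all constant tuples of names.

Since $f(c_1,x,x)=\pi(x)$, the relation $R$ is preserved by $\pi$. Since
$g_i(x,y)=\pi(f(c_i,x,y))$, it is preserved by each $g_i$. The constant tuple $o$ arises from
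$g_2(c_1,c_1)=o$. Finally, for $r,s,t\in R$, the tuple $g_4(g_2(t,r),g_3(t,s))$ equals $r$ on
$P(t)$ and $s$ elsewhere.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $(R_0,\dots,R_m)$ be an $n$-ary model. Let $R^+$ consist of the tuples of all the $R_j$,
the constant tuples with a value in $C$, and all tuples over $A\cup\{\bot\}$ that contain
$\bot$. Then $R^+\in\Inv(f)$ and $R^+\cap D^n=R_0$.
\end{lemma}
\begin{proof}
Each tuple of $R^+$ lies in $D^n$ or in $J^n$, and it is constant if it contains a control
value. So each of $g_1,\dots,g_4$ returns one of its arguments or the constant tuple $o$.
The meet of two distinct tuples of $R^+\cap J^n$ contains $\bot$ and no control value.

Suppose that an extended rule is defined on two tuples of $R^+$. Either both are the same
constant control tuple, or they belong to the appropriate members of the model. In both cases
the result is in $R^+$. Thus all $g_i$ preserve $R^+$, and clearly so does $\pi$.

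Now let $f(r,s,t)$ be defined, with $r,s,t\in R^+$. If $r$ is the constant tuple $c_i$, the
result is $\pi(g_i(s,t))$. If $r$ is another constant control tuple, then $s$ and $t$ contain
control values and are therefore constant. The result is then a constant control tuple. If
$r$ contains no control value, the result is the constant tuple $o$.
\end{proof}

\subsection{Reconfiguration on the enlarged domain}

\begin{lemma}\label{lem:layers}
Let $S\in\Inv(f)$. If an edge of $G(S)$ changes coordinate $x$ between a value in $D$ and a
value in $J$, then $\{x\}$ is a factor of $S$. If $r,s\in S$ are connected and $P(r)=P(s)$,
then $P$ is constant along some shortest path between them.
\end{lemma}
\begin{proof}
For the ends $t,t'$ of such an edge, $\{x\}$ is the symmetric difference of the factors $P(t)$
and $P(t')$.

Take a shortest path from $r$ to $s$. Each coordinate that passes between $D$ and $J$ on it is
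a factor on its own. We may therefore keep these coordinates at their values in $r$ during
the path, and change them to their values in $s$ at the end. This does not lengthen the path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compile}]
(a) If $R\in\Inv(f)$ is nonempty, then $(R\cap D_j^n)_j$ is a model by
Lemma~\ref{lem:generate}. The empty family of relations is also a model. The converse is
Lemma~\ref{lem:extend}.

(b) Let $\alpha,\beta$ be solutions of an $\Inv(f)$-formula with $n$ variables. Consider in
turn each variable $x$ for which exactly one of $\alpha_x,\beta_x$ is in $D$. If $\alpha$ and
$\beta$ are connected, then $\alpha[x:=\beta_x]$ is a solution by Lemma~\ref{lem:layers}. We
make this change if it is possible, and reject otherwise. Afterwards $P(\alpha)=P(\beta)$, and
it suffices to consider paths on which $P$ is constant.

Consider a constraint with relation $R$. Let $X$ be the set of its positions at which
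$\alpha$ has a value in $D$, and let $Y$ be the set of the other positions. By
Lemma~\ref{lem:generate}, $X$ is a factor of $R$. On the assignments under consideration, the
constraint is therefore the conjunction of two constraints, with relations
\[
(\pr_X R)\cap D^X\qquad\text{and}\qquad(\pr_Y R)\cap J^Y .
\]
Every tuple of $\pr_X R$ extends to a tuple of $R$ that equals $o$ on $Y$, and the extended
rules are defined on $(o,o)$. Hence $((\pr_X R)\cap D_j^X)_j$ is a model, and the first
relation is in $\K(\Sys)$. In the same way, the second relation is preserved by $\wedge$.

The instance thus splits into two instances on disjoint sets of variables. The first is an
instance of $\RCSP(\K(\Sys))$. The solutions of the second are closed under $\wedge$.

We solve the second instance directly. Starting from each of its two given solutions, change
variables to $\bot$ one at a time for as long as this yields solutions. Let $\gamma$ and
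$\delta$ be the results. Suppose that $\gamma=t^0,t^1,\dots,t^k=\delta$ is a path. The meets
$t^0\wedge\dots\wedge t^j$ are solutions, and each arises from the previous one by changing at
most one variable to $\bot$. No such change is possible at $\gamma$, so all these meets equal
$\gamma$. Hence $\gamma\wedge\delta=\gamma$, and by symmetry $\gamma=\delta$. So the second
instance is a yes instance exactly when $\gamma=\delta$.

We reject if $\gamma\ne\delta$, and otherwise output the first instance. A rejection, or an
instance without variables, is replaced by a fixed instance over equality. For a yes instance,
the original distance exceeds the distance in the output by at most $3n$. The relations of a
finite language give rise to only finitely many relations in the output, which proves the
statement on diameters.

(c) Replace each $R\in\varGamma$ by an extension $R^+$ from Lemma~\ref{lem:extend}. The
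solutions of the new formula with all values in $D$ are the solutions of the old formula.
By Lemma~\ref{lem:layers}, the distances between them are unchanged.
\end{proof}

\section{Finite constraint languages}\label{sec:finite}

\subsection{Characterization by one ternary partial operation}

\begin{theorem}\label{thm:finite}
Let $\varGamma$ be a constraint language on $D$ that contains equality. One can compute a
ternary partial operation $f$ on a finite set $E\supseteq D$ such that the restrictions to $D$
of the relations in $\Inv(f)$ are exactly the members of $\langle\varGamma\rangle$. The
problems $\RCSP(\varGamma)$ and $\RCSP(\Inv(f))$ are polynomial-time equivalent to each other
and to $\RCSP(\varGamma^+)$ for some finite $\varGamma^+\subseteq\Inv(f)$.
\end{theorem}
\begin{proof}
We construct a rule system $\Sys$ with $\K(\Sys)=\langle\varGamma\rangle$. The rules generate
a candidate tuple and verify that it satisfies every $\varGamma$-constraint that holds
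throughout $R_0$.

Take a sort $T$ that is a copy of $D$. Its rules are the copying map $D\to T$ and all binary
operations on $T$. For each $Q\in\varGamma$, of arity $k$, take a sort $T_Q$ that is a copy of
$D\times\{0,1\}^k$. We read an $n$-tuple of this sort as a tuple $t\in D^n$ together with sets
$B_1,\dots,B_k\subseteq[n]$, and call $B_1\times\dots\times B_k$ a \emph{$Q$-box for $t$}.
The remaining rules are the following. Each of them acts coordinatewise.
\begin{enumerate}
\item For $a\in Q$: from $t$ of sort $T$, derive the $Q$-box for $t$ with
$B_j=\{i\mid t_i=a_j\}$.
\item For $a\in D^k\setminus Q$: from $t$ of sort $T$ and $r$ of sort $D$, derive the $Q$-box
for $t$ with $B_j=\{i\mid r_i=a_j\}$.
\item For $j\in[k]$: from two $Q$-boxes for the same $t$, derive the $Q$-box for $t$ obtained
by taking the union in position $j$ and intersections in the other positions.
\item From a full $Q$-box $[n]^k$ for each $Q\in\varGamma$, all for the same $t$, derive $t$
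in sort $D$.
\end{enumerate}

Empty relations belong to both classes. Let $R\in\langle\varGamma\rangle$ be nonempty. Take
$R$ in sort $D$ and all tuples in sort $T$. In sort $T_Q$, take the $Q$-boxes for $t$ with the
following property: if $(i_1,\dots,i_k)$ is in the box and $Q(x_{i_1},\dots,x_{i_k})$ holds
throughout $R$, then it holds at $t$. Rules 1--3 produce only such boxes. Rule 4 produces only
tuples that satisfy a formula defining $R$. So this is a model.

Conversely, consider a model with $R_0\ne\emptyset$. Let $t$ satisfy every
$\varGamma$-constraint that holds throughout $R_0$. We show that $t\in R_0$. As $\varGamma$
contains equality, $t$ is constant on twin classes. Hence $t$ is obtained by applying some
operation to the list of all tuples of $R_0$. Every operation on a finite set is a composition
of binary ones \citep{Web35}, so $t$ occurs in sort $T$.

Fix $Q\in\varGamma$ of arity $k$. For each $(i_1,\dots,i_k)$, the constraint
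$Q(x_{i_1},\dots,x_{i_k})$ holds at $t$ or fails at some $r\in R_0$. So this index tuple lies
in a box given by rule 1 or 2. We claim that for $0\le j\le k$, each set
\[
[n]^j\times\{i_{j+1}\}\times\dots\times\{i_k\}
\]
lies in a derived box. The case $j=0$ has just been shown. To pass from $j-1$ to $j$, combine
the $n$ boxes for the choices of $i_j$ by rule 3. For $j=k$ we obtain the full box, and rule 4
gives $t\in R_0$. Thus $R_0\in\langle\varGamma\rangle$.

Finally, $\RCSP(\langle\varGamma\rangle)$ reduces to $\RCSP(\varGamma)$. Replace each listed
relation by all the $\varGamma$-constraints that hold throughout it. There are polynomially
many, since $\varGamma$ is fixed. Now apply Theorem~\ref{thm:compile}.
\end{proof}

\subsection{The need for new values}

We first define the hard relations used here and in Section~\ref{sec:undec}. Let $k\ge2$ be
even. Take Boolean coordinates $w,y_1,\dots,y_k$ with initial values $w=1$ and
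$(y_1,\dots,y_k)=(0,1,\dots,0,1)$. Flip them in the order
\[
w,\ y_1,\ y_2,\ \dots,\ y_k,\ w,
\]
and let $Z_k$ be the set of the $k+3$ tuples visited. Up to exchanging $0$ and $1$, this is one
of the relations of \citet[Section~4]{Kim25}.

Let $z_0,\dots,z_\ell$, with $\ell<k$, be values outside $\{0,1\}$ such that $z_i\ne z_j$
whenever $|i-j|\in\{1,2\}$. To \emph{decorate} $Z_k$ with this sequence, add a coordinate $z$
with initial value $z_0$. For each $j\in[\ell]$, insert a move that changes $z$ to $z_j$
between the flips of $y_j$ and $y_{j+1}$. Let $\varGamma_2$ be the set of all nonempty Boolean
relations of arity at most two.

\begin{lemma}\label{lem:path}
Let $Z$ be $Z_k$ or a decoration of $Z_k$.
\begin{enumerate}
\item[(a)] Two tuples that are at least two moves apart do not form a step. In particular,
$G(Z)$ is a path.
\item[(b)] $\RCSP(\varGamma_2\cup\{Z\})$ is PSPACE-complete, and this language has formulas
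with $n$ variables and diameter $2^{n^{\Omega(1)}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Among the moves between the two tuples there is a flip of some $y_j$. If there are two such
flips, then some $y_j$ and $y_{j+1}$ change in opposite directions. Otherwise there is exactly
one. Then either $w$ also flips, in the opposite direction, or $z$ moves once or twice and
ends at a different value. In each case two coordinates change in different ways.

(b) The projection of $Z$ to $(w,y_1,y_k)$ is
\[
M=\{(1,0,1),\ (0,0,1),\ (0,1,1),\ (0,1,0),\ (1,1,0)\}.
\]
Its solution graph is a path in the order shown. The majority of the first, third and fifth
tuples is $(1,1,1)\notin M$. So Theorem~\ref{thm:boolean} applies to
$\{M,\mathrm{OR},\mathrm{NAND}\}$.

Take an instance over this language, with constants. Constraints without variables can be
dropped, and constraints with one or two distinct variables can be written over $\varGamma_2$.
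Replace every other constraint $M(w,y_1,y_k)$ by a $Z$-constraint whose other variables are
new. Extend the two given solutions arbitrarily to solutions of the new formula.

Paths in the new instance project to paths in the old one, so distances do not decrease. The
preimage of $(0,1,1)$ is a subpath of $G(Z)$, and the other tuples of $M$ have unique preimages.
Hence every old move can be carried out after moving new variables along such subpaths, and
any two extensions of the same solution are connected. The two instances therefore have the
same answer. The number of variables grows polynomially.
\end{proof}

\begin{proposition}\label{prop:necessary}
There is a safely componentwise bijunctive constraint language $\varGamma$ containing equality
such that, for every finite set $F$ of partial polymorphisms of $\varGamma$ on $\{0,1\}$, the
class $\Inv(F)$ contains a constraint language with a PSPACE-complete RCSP.
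\end{proposition}
\begin{proof}
Let $\varGamma$ consist of $\varGamma_2$ and the relations
$(\{(0,1)\}\times Q)\cup(\{(1,0)\}\times Q')$ for binary $Q,Q'\in\varGamma_2$. After any
identification of variables, at most two coordinates vary within a component. So $\varGamma$
is safely componentwise bijunctive.

For $j<k$, let $p^j$ be the tuple of $Z_k$ between the flips of $y_j$ and $y_{j+1}$. The
relation $Z_k\setminus\{p^j\}$ is defined by the following $\varGamma$-constraints, where
``flipped'' refers to the initial values.
\begin{itemize}
\item For each $i<k$, if $y_{i+1}$ is flipped, then so is $y_i$.
\item $y_j\ne y_{j+1}$, and if these two are unflipped and $w=1$, then $y_1$ is unflipped.
\item $y_j\ne y_{j+1}$, and if these two are flipped and $w=1$, then $y_k$ is flipped.
\end{itemize}
Choose $k$ such that $k-1$ exceeds all arities in $F$. The arguments of any application of a
member of $F$ to $Z_k$ omit some $p^j$, so the result lies in $Z_k\setminus\{p^j\}$. Hence
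$\varGamma_2\cup\{Z_k\}\subseteq\Inv(F)$, and Lemma~\ref{lem:path} applies.
\end{proof}

\section{Safely componentwise bijunctive relations and their extension}\label{sec:straight}

\subsection{Straight relations}

A \emph{walk} in $R\subseteq D^n$ is a sequence $r^0,\dots,r^m$ of tuples of $R$, with
$m\ge0$, in which consecutive tuples form steps. Let $\Sigma=\{(a,b)\in D^2\mid a\ne b\}$. The
\emph{trace} of a coordinate on a walk is the word over $\Sigma$ that lists its changes in
order. We assign the first and last letter $*$ to the empty trace.

A trace is \emph{reduced} if no letter $(a,b)$ is immediately followed by $(b,a)$. A walk is
reduced if all its traces are. Let $\Red$ be the regular language of nonempty reduced words
in which the second entry of each letter is the first entry of the next.

\begin{definition}
Let $L\subseteq\Red$. A relation $R$ is \emph{$L$-straight} if it satisfies the following two
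conditions.
\begin{enumerate}
\item[(C)] Let $r^0,\dots,r^m$ be a reduced walk. Assume that each coordinate $i$ with
$r^0_i\ne r^m_i$ has its trace in $L$ on some walk from $r^0$ to $r^m$. Let $a\ne b$, and let
$X$ be a set of coordinates that equal $b$ in all the $r^j$. If $r^0[X:=a]$ and $r^m[X:=a]$
are in $R$, then so is every $r^j[X:=a]$.
\item[(U)] If the traces of a coordinate on two reduced walks with the same start and the same
end have different first letters, then its twin class is a factor of $R$.
\end{enumerate}
A relation is \emph{straight} if it is $\Red$-straight.
\end{definition}

For $L=\Red$, the assumption about $L$ in (C) is witnessed by the given walk and can be
omitted. Thus a straight relation is $L$-straight for every $L$. Other choices of $L$ will be
used in Section~\ref{sec:undec}.

\begin{theorem}\label{thm:straight}
A Boolean relation is straight if and only if it is safely componentwise bijunctive. For every
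domain $D$ there is a ternary partial operation $f$ on a finite set $E\supseteq D$ whose
invariant relations restrict to exactly the straight relations on $D$, and for which
$\RCSP(\Inv(f))$ is in P.
\end{theorem}

The theorem follows from Theorem~\ref{thm:compile} and Lemmas~\ref{lem:rules},
\ref{lem:scb} and~\ref{lem:algorithm} below.

\begin{lemma}\label{lem:rules}
From a context-free grammar for a language $L\subseteq\Red$, one can compute a rule system
$\Sys$ such that $\K(\Sys)$ is the class of $L$-straight relations.
\end{lemma}
\begin{proof}
We first give rules that derive auxiliary tuples from a relation $R$ of sort $D$, and
determine what they derive. Throughout, $r,s,r',s'$ denote tuples of sort $D$. The requirement
that two tuples be equal, or form a step of a specified type, restricts each coordinate
separately. It can therefore be imposed through the domain of a rule. We use one rule for each
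type of step.

\emph{Reduced walks.} Take a sort $W$ whose elements $(p,q,t,u,v)$ record, for one coordinate,
its initial value $p$, the first letter $q$ of its trace, its value $t$ at a marked time, the
last letter $u$ of its trace, and its current value $v$. There are three kinds of rules.
\begin{itemize}
\item Start a walk: $x\mapsto(x,*,x,*,x)$ for $x\in D$.
\item Mark the current time: $(p,q,t,u,v)\mapsto(p,q,v,u,v)$.
\item Append a step of type $(a,b)$. The arguments are $(p,q,t,u,v)$ and $x\in D$. If $x=v$,
return the record unchanged. If $(v,x)=(a,b)$ and $u\ne(b,a)$, set $v$ to $b$, set $u$ to
$(a,b)$, and set $q$ to $(a,b)$ if it was $*$. Otherwise the rule is undefined.
\end{itemize}
By induction, the derived tuples of sort $W$ are exactly the records of the reduced walks in
$R$ with a marked time.

\emph{The grammar.} Put the grammar in Chomsky normal form. For each nonterminal $H$, take a
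sort that is a copy of $D\times D\times\{0,1\}$. We write its tuples as $H(r,s,B)$, with
$B\subseteq[n]$.
\begin{itemize}
\item For a production $H\to(a,b)$: from a step $(r,s)$ of type $(a,b)$, derive
$H(r,s,\{i\mid r_i\ne s_i\})$.
\item For a production $H\to H_1H_2$: from $H_1(r,s,B_1)$ and $H_2(s,s',B_2)$, derive
$H(r,s',B_1\cap B_2)$.
\item From $H(r,s,B)$ and a step $(s,s')$, derive $H(r,s',\{i\in B\mid s_i=s'_i\})$. There is
a symmetric rule for a step $(r',r)$.
\end{itemize}
Some $H(r,s,B)$ with $i\in B$ is derived if and only if $H$ generates the trace of $i$ on some
walk from $r$ to $s$. The forward implication follows by induction on the rules. For the
converse, use induction on a parse tree. For a binary production, split the walk. For a
terminal production, start with the one step that changes $i$ and add the other steps on both
sides.

Take one more copy of $D\times D\times\{0,1\}$, with tuples written $V(r,s,B)$. Derive
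$V(r,s,\{i\mid r_i=s_i\})$ from any $r$ and $s$. Derive $V(r,s,B)$ from $H(r,s,B)$ when $H$ is
the start symbol. Derive $V(r,s,B\cup B')$ from $V(r,s,B)$ and $V(r,s,B')$. Then, for
$r,s\in R$, the tuple $V(r,s,[n])$ is derived exactly when each coordinate at which $r$ and $s$
differ has its trace in $L$ on some walk from $r$ to $s$.

\emph{Rules with values in $D$.} For $a\ne b$, take a rule whose arguments are a record
$(p,q,t,u,v)$, the element $(p,v,1)$ of sort $V$, and $x,x'\in D$. It returns $t$ if
$(x,x')=(p,v)$. It returns $a$ if $p=b$, $q=*$ and $x=x'=a$. Otherwise it is undefined. Let $X$
be the set of coordinates in the second case. Closure of $R$ under these rules, applied to
derived auxiliary tuples, is then exactly condition (C).

For $c\in D$, take a rule whose arguments are two records with the same initial and current
values, and $x,y,y'\in D$. It returns $y$ if the first letters in the records differ and
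$x=c$. It returns $y'$ otherwise. Consider two reduced walks with the same start and end, and
let $Y$ be the set of coordinates whose first letters differ. Closure under these rules says
that $\{i\in Y\mid r_i=c\}$ is a factor for all such walks, all $r\in R$ and all $c$. These sets
are unions of twin classes contained in $Y$. Conversely, each twin class contained in $Y$ is an
intersection of them. So this is equivalent to (U).

Every model with $R_0=R$ contains the auxiliary tuples derived from $R$, and hence $R$
satisfies (C) and (U). If $R$ satisfies (C) and (U), then $R$ and the auxiliary tuples derived
from it form a model.
\end{proof}

By Lemma~\ref{lem:closed}, the solution set of a formula over straight relations is straight.

\begin{lemma}\label{lem:reduced}
If $R$ is straight, then every shortest path in $G(R)$ is a reduced walk.
\end{lemma}
\begin{proof}
Otherwise, choose a subpath $r^0,\dots,r^{m+1}$ on which some coordinate $x$ changes from $a$
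to $b$ in the first move, stays at $b$, and changes back to $a$ in the last move. Take $m$
minimal. Then $r^1,\dots,r^m$ is reduced. By (C), the tuples
$r^1[x:=a],\dots,r^m[x:=a]$ form a shorter path from $r^0$ to $r^{m+1}$.
\end{proof}

\begin{lemma}\label{lem:scb}
A Boolean relation is straight if and only if it is safely componentwise bijunctive.
\end{lemma}
\begin{proof}
On a reduced Boolean walk, each coordinate changes at most once. Its trace is determined by
the ends of the walk, so (U) always holds.

Let $R$ be safely componentwise bijunctive, and consider the situation in (C). Identify
coordinates that agree on all of $r^0[X:=a],r^0,\dots,r^m,r^m[X:=a]$. Consecutive tuples in this
list then differ in at most one coordinate, so they all lie in one component. Hence $R$
contains
\[
\maj\bigl(r^0[X:=a],\,r^j,\,r^m[X:=a]\bigr)=r^j[X:=a].
\]

For the converse, note that straight relations are closed under identification of variables.
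It suffices to show that, for $r,s,t$ in one component of a straight relation, $\maj(r,s,t)$
lies in that component. We use induction on the number of coordinates $x$ with
$r_x\ne s_x=t_x$. If there are none, the majority is $r$.

Otherwise, take shortest paths from $r$ to $s$ and from $r$ to $t$. Both are reduced. Let $x$
be the first such coordinate to change on the path to $s$. Let $p$ and $q$ be the tuples just
before $x$ changes on the two paths. A coordinate that changes between $r$ and $p$ does not
change on the path to $t$. Therefore the walk from $p$ through $r$ to $q$ is reduced, and $x$
is constant on it. By (C), $r[x:=s_x]$ is in the relation. Replacing $r$ by this neighbor
preserves the majority and completes the induction.
\end{proof}

\subsection{Algorithm for straight relations}

\begin{lemma}\label{lem:algorithm}
The RCSP over all straight relations on $D$ is in P. A formula with $n$ variables, whose
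relations are straight and have at most $q$ tuples each, has diameter at most $nq$.
\end{lemma}
\begin{proof}
By identifying coordinates, we may assume that no variable repeats within a constraint. Let
$S$ be the solution set, which is straight, and let $\alpha,\beta\in S$.

Call a variable \emph{free} if its position is a factor of every constraint relation in which
it occurs. Then it is also a factor of $S$. Change each free variable of $\alpha$ to its value
in $\beta$. A shortest path to $\beta$ does not change these variables again.

For every other variable $x$, fix a constraint, with relation $R_x$, in which the position of
$x$ is not a factor. If the twin class of $x$ is a factor of $R_x$, then it has at least two
elements. In that case $x$ changes along no edge of $G(R_x)$ or $G(S)$. Otherwise, (U) says
that the ends of a reduced walk in $R_x$ determine the first letter of the trace of $x$. A
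reduced path in $G(S)$ restricts to a reduced walk in $R_x$. In both cases we obtain two facts.
\begin{enumerate}
\item Let $\gamma$ be connected to $\beta$. The first letter of the trace of $x$ is the same
on every shortest path from $\gamma$ to $\beta$ as on any shortest path between their
restrictions in $G(R_x)$.
\item On a shortest path in $G(S)$, the variable $x$ changes at most $|R_x|$ times. Indeed,
two changes of $x$ starting from the same tuple of $R_x$ would give a closed reduced walk on
which $x$ changes. This contradicts (U), by comparison with the walk of length zero.
\end{enumerate}
The second fact gives the bound on the diameter.

The algorithm starts with $\gamma=\alpha$. For each variable $x$ that is not free, it finds a
shortest path in $G(R_x)$ between the restrictions of $\gamma$ and $\beta$. It rejects if there
is none. If $x$ changes on this path, then its first change is the \emph{proposed move} of $x$.
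The algorithm performs any proposed move that yields a solution, and repeats. It accepts when
$\gamma=\beta$. It rejects if no proposed move is possible, or if $nq$ moves have not reached
$\beta$.

Suppose that $\gamma\ne\beta$ is connected to $\beta$, and fix a shortest path between them.
By the first fact, its first move is proposed. It remains to show that every proposed move
that yields a solution decreases the distance to $\beta$.

Let this move give $\gamma[x:=a]\in S$. By the first fact, the fixed path begins with
$\gamma=r^0,\dots,r^m,r^m[x:=a]$, where $x$ is constant up to $r^m$. By (C), all the tuples
$r^j[x:=a]$ are solutions. Together with the rest of the fixed path, they form a path from
$\gamma[x:=a]$ to $\beta$ that is one move shorter.
\end{proof}

\section{Undecidability of tractability}\label{sec:undec}

The relations of Lemma~\ref{lem:path} violate (C) for $L=\Red$ in just one way: $w$ can equal
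$1$ at both ends of the path but not in between. We now decorate the path with a word outside
$L$, so that (C) no longer applies to it.

\begin{theorem}\label{thm:main}
From a context-free grammar $\mathcal G$ over $\{0,1\}$, one can compute a ternary partial
operation $f$ on a finite domain with the following properties.
\begin{enumerate}
\item[(a)] If $\mathcal G$ generates $\{0,1\}^*$, then $\RCSP(\Inv(f))$ is in P, and every
constraint language in $\Inv(f)$ has linear diameter.
\item[(b)] Otherwise, $\Inv(f)$ contains a constraint language whose RCSP is PSPACE-complete
and which has formulas with $n$ variables and diameter $2^{n^{\Omega(1)}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $D=\{0,1,\mathsf b,\mathsf e\}\cup(\{0,1\}\times\mathbb Z_3)$. With a binary word
$u=u_1\cdots u_h$, associate the sequence
\begin{equation}\label{eq:code}
z_0=\mathsf b,\qquad z_j=(u_j,\ j\bmod 3)\quad(1\le j\le h),\qquad z_{h+1}=\mathsf e.
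\end{equation}
Entries at distance one or two in this sequence are distinct. Put
\[
\code(u)=(z_0,z_1)\cdots(z_h,z_{h+1}),\qquad
\overline{\code}(u)=(z_{h+1},z_h)\cdots(z_1,z_0).
\]
Both words belong to $\Red$, and each determines $u$. Define
\[
L=\Red\setminus\{\code(u),\ \overline{\code}(u)\mid \mathcal G\text{ does not generate }u\}.
\]

The words of $\Red$ that are not codes of either kind form a regular language. The codes of the
words generated by $\mathcal G$ are obtained from those words by finite-state transductions and
reversal. The language $L$ is the union of these sets. By the standard effective closure
properties \citep{HU79}, we can compute a context-free grammar for $L$. Let $\Sys$ be the rule
system of Lemma~\ref{lem:rules}, and let $f$ be the operation that Theorem~\ref{thm:compile}
gives for $\Sys$.

(a) In this case $L=\Red$, so $\K(\Sys)$ is the class of straight relations. Apply
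Lemma~\ref{lem:algorithm} and Theorem~\ref{thm:compile}(b).

(b) Take a word $u$ of length $h$ that $\mathcal G$ does not generate. Choose an even $k>h+1$,
and let $Z$ be $Z_k$ decorated with the sequence \eqref{eq:code}. We claim that $Z$ is
$L$-straight.

By Lemma~\ref{lem:path}(a), every step in $Z$ either stays in place or follows an edge of the
path $G(Z)$. A reduced walk cannot turn back. After its stationary steps are deleted, it is
therefore the unique subpath between its ends. This proves (U).

Consider a walk $r^0,\dots,r^m$, a set $X$ and values $a,b$ satisfying the hypotheses of (C).
The conclusion is trivial if $X$ is empty or the walk is constant, so assume otherwise. Each of
$r^0[X:=a]$ and $r^m[X:=a]$ forms a step with an end of the walk. Hence $X$ consists of one
coordinate $x$, and these two tuples extend the subpath at its two ends. Thus two successive
changes of $x$ along $G(Z)$ undo each other.

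Each $y_j$ changes only once, and the trace of $z$ along $G(Z)$ is reduced. It follows that
$x=w$, and that $r^0$ and $r^m$ are the second and the penultimate tuples of $G(Z)$, in some
order. Their $z$-coordinates are $\mathsf b$ and $\mathsf e$, which differ. By the hypothesis
of (C), the trace $\tau$ of $z$ on some walk from $r^0$ to $r^m$ belongs to $L$.

Since $G(Z)$ is a path, that walk can be turned into the subpath from $r^0$ to $r^m$ by
deleting stationary steps and immediate reversals. Each deletion either leaves the trace of $z$
unchanged or removes two consecutive letters $(c,d)(d,c)$. As $\tau$ is reduced, it is never
changed. So $\tau$ is $\code(u)$ or $\overline{\code}(u)$, contrary to $\tau\in L$. This proves
the claim.

The relations of $\varGamma_2$ are straight by Lemma~\ref{lem:scb}. They remain so when viewed
as relations on $D$, since (C) and (U) depend only on their tuples. Hence
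$\varGamma_2\cup\{Z\}\subseteq\K(\Sys)$. Lemma~\ref{lem:path}(b) and
Theorem~\ref{thm:compile}(c) give hardness and the bound on the diameter. Membership in PSPACE
holds for every RCSP, by Savitch's theorem.
\end{proof}

Combining this with Theorem~\ref{thm:cfg} gives the following.

\begin{corollary}\label{cor:undec}
Consider ternary partial operations $f$ on finite domains, given by their tables.
\begin{enumerate}
\item[(a)] The set of those $f$ for which every constraint language in $\Inv(f)$ has polynomial
diameter is not recursively enumerable. The same holds for linear diameter.
\item[(b)] If $\mathrm P\ne\mathrm{PSPACE}$, then the set of those $f$ for which
$\RCSP(\Inv(f))$ is in P is not recursively enumerable. Neither is the set of those $f$ for
which $\RCSP(\varGamma)$ is in P for every constraint language $\varGamma\subseteq\Inv(f)$.
\end{enumerate}
\end{corollary}

The partial operations of any given arity that $f$ generates by composition can be computed.
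So one can decide whether $f$ generates operations satisfying a given finite system of
identities, with any prescribed finite conditions on where they are defined. Unless
$\mathrm P=\mathrm{PSPACE}$, Corollary~\ref{cor:undec} therefore excludes every criterion of
the following form: $f$ guarantees tractability if and only if it generates operations
satisfying some member of a recursively enumerable list of such systems.

\begin{remark}\label{rem:csp}
For the CSP, one identity is enough even when $f$ is partial. Let $f$ be a partial operation on
$E$. Regard the four projections $E^4\to E$ as tuples indexed by $E^4$, and let $R_f$ be their
closure under $f$. This relation is computable, and its members are total operations that
preserve all of $\Inv(f)$.

The CSP dichotomy states that a constraint language has a polynomial-time CSP if it is
preserved by a total operation $s$ with $s(x,y,x,z)=s(y,x,z,y)$, and an NP-complete CSP
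otherwise \citep{Bul17,Zhu20,Sig10,KMM14}. If $R_f$ contains such an operation, then every
constraint language in $\Inv(f)$ has a polynomial-time CSP. If not, then the CSP of $\{R_f\}$
is NP-complete, because every total 4-ary operation preserving $R_f$ belongs to $R_f$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When new values are allowed, one ternary partial operation accounts for the reconfiguration
complexity of any finite language with equality. The same expressive power rules out an
effective description of the operations that guarantee tractability, unless
$\mathrm P=\mathrm{PSPACE}$. An effective classification must therefore restrict the
operations it considers.

Two restrictions seem natural. The first is idempotence, which the ordered partial Maltsev
operations satisfy. Our construction moves constant coordinates into auxiliary sorts, and an
idempotent operation cannot do this. The second is to fix the domain, since the domain of our
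operation grows with the grammar. We do not know whether Corollary~\ref{cor:undec} holds for
idempotent operations, or for operations of unbounded arity on a fixed domain.

\end{document}
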